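\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tP}{\tilde{\mathbf{P}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sos}{\leq_{\mathrm{sos}}}
\newcommand{\dv}{\mathrm{div}\,}

\title{Robust Learning of Mixtures of Log-Concave Distributions\\ with Polynomial Ridge Potentials}
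\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend robust learning of mixtures from Gaussians to a family whose moments have no general closed form. Call a distribution on $\R^d$ a ridge distribution of degree $t$ if its density is proportional to $\exp(-\sum_j \phi_j(z_j\cdot x))$, where the $\phi_j$ are convex univariate polynomials of degree at most $t$. For fixed $k$ and $t$, we learn any mixture of $k$ such distributions to total variation error $\poly(\eps)$ when an adversary replaces an $\eps$-fraction of the samples. The algorithm uses $\poly(d/\eps)$ samples and real arithmetic operations. It needs no assumption on the weights, separation or conditioning of the components, or on the number of terms $\phi_j$. The proof uses the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture.
\end{abstract}

\section{Introduction}

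\subsection{Background}

A central goal of algorithmic robust statistics \cite{dkk,lrv} is to learn a high dimensional distribution efficiently from corrupted samples, with an error that does not grow with the dimension. Mixtures whose components overlap are a basic test case, since their samples cannot be clustered. Kane \cite{kane} gave such an algorithm for an equally weighted mixture of two arbitrary Gaussians. Soon afterwards, \cite{lm1,bdj} treated any constant number of Gaussians.

These algorithms follow a common plan. They estimate the expectations of Hermite tensors in Frobenius norm, write these expectations as explicit polynomials in the means and covariances, and solve for the parameters. Each step relies on the components being Gaussian. If we add a quartic term to the exponent of a Gaussian density, the Hermite tensors are no longer adapted to it and the formulas for the moments disappear. This raises the question of whether robust learnability of overlapping mixtures depends on Gaussian algebra. We show that it holds for a much larger family, for reasons that are geometric.

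\subsection{Our Results}

We use the same error model as \cite{kane}.

\begin{definition}[Strong Contamination Model]
A set of \emph{$\eps$-noisy samples} from $\bP$ is produced by drawing $N$ independent points from $\bP$ and letting an adversary, who sees all of them, change up to $\eps N$ of them arbitrarily. The algorithm chooses $N$ and knows $\eps$.
\end{definition}

If a distribution on $\R^d$ has density proportional to $e^{-f}$, we call $f$ its \emph{potential}.

\begin{definition}
A \emph{ridge distribution of degree $t$} is a distribution with a potential of the form
$$
f(x)=\sum_{j}\phi_j(z_j\cdot x),
$$
where the sum has any finite number of terms, $z_j\in\R^d$, and each $\phi_j$ is a convex univariate polynomial of degree at most $t$.
\end{definition}

These are products of experts \cite{hinton} with convex polynomial energies. For $t=2$ they are exactly the Gaussians with nonsingular covariance. For larger $t$ they include:
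\begin{itemize}
\item the convex $\varphi^4$ models, with potential $x^TJx+h\cdot x+\sum_j\lambda_jx_j^4$, where $J\succeq 0$ and $\lambda_j>0$;
\item gradient fields on arbitrary graphs, with potential $\sum\phi_{ij}(x_i-x_j)+\sum\phi_i(x_i)$;
\item the densities proportional to $\exp(-\|Ax-b\|_t^t)$, for even $t$ and $A$ of rank $d$.
\end{itemize}
The family is closed under invertible affine maps. For even $t$ it has $\Theta(d^t)$ degrees of freedom, because the $t$-th powers of affine functions span all polynomials of degree at most $t$.

A polynomial $f$ is \emph{sos-convex} if $y^T\nabla^2f(x)y$ is a sum of squares of polynomials in $(x,y)$. Ridge potentials are sos-convex, since nonnegative univariate polynomials are sums of squares. Our main result is the following. Running times count real arithmetic operations.

\begin{theorem}\label{mainTheorem}
Fix $k$ and $t$. There is a constant $c>0$ and an algorithm with the following guarantee. Given $\eps$-noisy samples from any mixture $\bP$ of $k$ ridge distributions of degree $t$ on $\R^d$, it runs in time $\poly(d/\eps)$ and with probability at least $2/3$ returns $\hat\bP$ with $\dtv(\bP,\hat\bP)=O(\eps^c)$. The hypothesis is a mixture of at most $k$ distributions with sos-convex potentials of degree at most $t$, and can be sampled to any inverse polynomial accuracy in polynomial time.
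\end{theorem}

The proof has a geometric half and an algorithmic half. For a distribution $p$ with covariance $\Sigma$, let the \emph{Bernstein constant} $\kappa_m(p)$ be the least $\kappa$ such that
$$
\E_p|\Sigma^{1/2}\nabla g|^2\leq \kappa\,\var_p(g)\qquad\textrm{for all polynomials $g$ of degree at most $m$.}
$$
This is a reverse Poincar\'e inequality, and it is affine invariant. Log-concavity alone does not bound $\kappa_m$. For example, the uniform distribution on a ball has $\kappa_2=\Omega(d)$, as one sees from $g=|x|^2$.

\begin{theorem}\label{BernsteinTheorem}
For every ridge distribution $p$ of degree $t$, the constant $\kappa_m(p)$ is bounded in terms of $m$ and $t$ alone.
\end{theorem}

\begin{theorem}\label{generalTheorem}
Fix $k$ and $t$. There are constants $D,c>0$ and an algorithm with the following guarantee. Let $\bP$ be a mixture of $k$ distributions $p_i$ with sos-convex potentials of degree at most $t$, and let $\kappa=\max_i\kappa_D(p_i)$. Given $\eps$-noisy samples from $\bP$, the algorithm runs in time $\poly(d/\eps)$ and with probability at least $2/3$ returns a hypothesis of the form in Theorem \ref{mainTheorem} with $\dtv(\bP,\hat\bP)=O(\kappa\eps^c)$.
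\end{theorem}

Theorem \ref{mainTheorem} follows at once from these two statements.

\subsection{Comparison with Prior Work}

The closest result is that of Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala \cite{bdj}, who obtain error $\poly(\eps)$ for mixtures of $k$ arbitrary Gaussians. Their theorem contains the case $t=2$ of ours. For that case we give a new and much shorter proof, but we do not match their $d^{O(k)}$ dependence on the dimension, and we do not allow singular covariances. Liu and Moitra \cite{lm2} achieve the better error $\tilde O(\eps)$ for Gaussian mixtures under bounds on the weights and variances.

Less is known for other components. Means and covariances of log-concave distributions can be estimated robustly \cite{kss,storozhenko}, but they do not determine the distribution. Robust clustering \cite{kss,bk} applies to some non-Gaussian components, provided that they are separated. Total variation guarantees are known for a single affine image of a cube \cite{jkv}, and for a single member of an exponential family whose sufficient statistics satisfy uniform covariance and tail bounds \cite{dkss}. For $t\geq4$, we know of no earlier polynomial time algorithm with dimension independent error for ridge distributions, even when $k=1$.

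In the absence of corruptions, Gaussian mixtures were learned in \cite{mv,bs}. The general method of \cite{bs} requires moments that are polynomial in the parameters. Score matching \cite{hyvarinen} learns a single density with a polynomial potential from clean samples, under coefficient bounds but without convexity \cite{scorematching}. See also \cite{soodshah} for recent work on mixtures of exponential families.

\subsection{Techniques}

The first task is to replace the Hermite tensors. The Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{bkl} bounds the variance of a function by the size of its gradient, and Theorem \ref{BernsteinTheorem} gives the reverse bound for polynomials. Together they yield a sum of squares proof that all low degree polynomials are hypercontractive. The use of such certificates for robust estimation, and of an iterated Poincar\'e inequality to obtain them, is due to \cite{kss}. With a filter like the one in \cite{kane}, we can then estimate $\E[g^2]$ to small \emph{relative} error for every low degree $g$ at once.

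The larger difficulty is to get from these moments to the components. We use differential equations for this. The exponential of a polynomial satisfies a first order linear equation with polynomial coefficients, so a mixture of $r$ of them satisfies an equation of order $r$. By integration by parts, such an equation can be found from moments by linear algebra. We prove that an equation which nearly holds for the mixture must nearly hold for each component. Differential operators that eliminate components were applied to Gaussian generating functions in \cite{lm1,lm2}, and recovering a differential equation from moments appears in one dimension in \cite{batenkov}.

As noted in \cite{kane}, one dimensional projections lose factors of $d$. We instead \emph{restrict} the equation to a line through a sample point, in a random \emph{complex} Gaussian direction. This preserves the sizes of the relevant polynomials with no such loss. On each line we solve the equation by exhaustive search. We match up solutions on different lines by interpolating along circles, in the manner of local list decoding \cite{as,stv}. This gives the derivatives of a potential at one point in Frobenius norm, and $t$ points suffice to recover the potential.

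The procedure applies when the components are comparable. Otherwise we find a polynomial that separates them into two groups, and recurse. Alternating between clustering and learning, with a separate treatment of thin components, follows \cite{mv,bdj}.

\subsection{Structure of the Paper}

Section \ref{backgroundSec} collects the tools we need. Section \ref{BernsteinSec} proves Theorem \ref{BernsteinTheorem}, and Section \ref{momentsSec} gives the moment estimator. Section \ref{separatedSec} handles mixtures that can be split directly, and Section \ref{learningSec} learns components in the remaining case. We prove Theorem \ref{generalTheorem} in Section \ref{combineSec} and list open problems in Section \ref{conclusionsSec}.

\section{Background}\label{backgroundSec}

\subsection{Notation}

Throughout, $k$ and $t$ are fixed. We take $t$ even, as a convex polynomial that is not affine has even degree. Implied constants may depend on $k$, $t$ and the degrees of the polynomials involved, but never on $d$. We identify a distribution with its density. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tensor, $\nabla^ng$ for the tensor of $n$-th derivatives, and $\|g\|_\mu=(\E_\mu|g|^2)^{1/2}$.

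To \emph{guess} a quantity is to choose it at random from a finite set or a suitable grid. We analyze the runs in which all guesses are right, and abort any run that exceeds its time bound. We work with real arithmetic and exact linear algebra. Our semidefinite programs only need to be solved to inverse polynomial accuracy.

\subsection{Log-Concave Distributions}

\begin{fact}[Carbery and Wright \cite{cw}]\label{CWFact}
Let $\mu$ be log-concave, and let $g\neq0$ be a polynomial of degree at most $m$ with values in a Euclidean space. Then $(\E_\mu|g|^4)^{1/4}=O(\E_\mu|g|)$, and $\Pr_\mu(|g|\leq\beta\|g\|_\mu)=O(\beta^{1/m})$ for all $\beta>0$.
\end{fact}

The two parts give, respectively, the upper and lower bounds in
\begin{equation}\label{productEq}
\big\|\,|g|\,|h|\,\big\|_\mu=\Theta(\|g\|_\mu\|h\|_\mu).
\end{equation}

The next statement is the KLS theorem. It was proved by Bizeul, Klartag and Lehec, building on a criterion of Song and Zhang.

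\begin{fact}[{\cite[Theorem 1.1]{bkl}}]\label{KLSFact}
If $\mu$ is log-concave with covariance $\Sigma$, then $\var_\mu(g)=O(\|\Sigma^{1/2}\nabla g\|_\mu^2)$ for every locally Lipschitz $g\in L^2(\mu)$. The implied constant is universal.
\end{fact}

For a distribution $p$ with convex polynomial potential $f$, put $\nabla^*\xi=\nabla f\cdot\xi-\dv\xi$. Integration by parts gives $\E_p[\xi\cdot\nabla g]=\E_p[g\,\nabla^*\xi]$. If $\xi$ is the gradient of a polynomial or of a function in $C_c^\infty$, it also gives Bochner's identity
\begin{equation}\label{BochnerEq}
\|\nabla^*\xi\|_p^2=\|\nabla\xi\|_p^2+\E_p[\xi^T(\nabla^2f)\xi].
\end{equation}
We also use the standard fact that the functions $\nabla^*\nabla\varphi$, for $\varphi\in C_c^\infty(\R^d)$, are dense among the mean zero functions in $L^2(p)$ \cite{cfm}.

\subsection{Distance Between Components}

The following is a self-concordance argument, as in \cite{be}.

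\begin{lemma}\label{distanceLem}
Let $p,q$ have convex polynomial potentials $f_p,f_q$ of degree at most $t$, and let $\sigma^2=\var_p(f_p-f_q)$. Then $\dtv(p,q)=O(\sigma)$. If $\sigma$ is at most a small constant, then also $\|g\|_q^2=(1\pm O(\sigma))\|g\|_p^2$ for all polynomials $g$ of bounded degree.
\end{lemma}
\begin{proof}
We may assume that $\sigma$ is small and positive. For $s\in[0,1]$, let $q_s$ be the log-concave distribution with potential $(1-s)f_p+sf_q$. Put $h=f_p-f_q$ and $\sigma_s^2=\var_{q_s}(h)$. The derivative of $\sigma_s^2$ is the third central moment of $h$, which is $O(\sigma_s^3)$ by Fact \ref{CWFact}. Thus $1/\sigma_s$ has bounded derivative, and so $\sigma_s\leq2\sigma$ on $[0,1]$. Now
$$
\left|\tfrac{d}{ds}\E_{q_s}[G]\right|=|\cov_{q_s}(G,h)|\leq2\sigma\|G\|_{q_s}.
$$
Taking $G$ to be an indicator proves the first claim. For $G=g^2$ the right side is $O(\sigma\E_{q_s}[G])$, which proves the second.
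\end{proof}

\subsection{Univariate Polynomials}

For a univariate complex polynomial $a(s)$, let $|a|$ be the Euclidean norm of its coefficients. We use the same notation for a differential operator with polynomial coefficients.

\begin{lemma}\label{univariateLem}
For all $m,r\geq1$ there is an $A$ such that the following hold whenever $0<\rho\leq1/2$ and $a,b,c_n,\chi_i$ are polynomials of degree at most $m$.
\begin{enumerate}
\item If $\rho\leq|a|\leq1/\rho$, then $|b'+ab|\geq\rho^A|b|$.
\item Let $L=\sum_{n=0}^rc_n(s)(d/ds)^n$ with $\rho\leq|L|\leq1/\rho$. Let $\chi_0,\ldots,\chi_r$ vanish at $0$, have norms at most $1/\rho$, and have pairwise distances at least $\rho$. Then for some $i$ the polynomial $e^{-\chi_i}Le^{\chi_i}$ has norm at least $\rho^A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $|b|=1$. Then $b'+ab\neq0$, by comparing degrees. In the second part, the $r+1$ functions $e^{\chi_i}$ are linearly independent, because their exponents are polynomials with nonconstant differences. They therefore cannot all solve a nonzero linear equation of order at most $r$.

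In each part the allowed inputs form a compact set, so the quantity to be bounded has a positive minimum $\omega(\rho)$. The function $\omega$ is nondecreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function is bounded below by a power of $\rho$ near $0$ \cite[Section 2.6]{bcr}. Increasing the exponent covers all $\rho\leq1/2$.
\end{proof}

\subsection{Tournaments}

Call a distribution \emph{explicit} if, in some known affine coordinates, its potential is $f+\zeta|x|^2$. Here $f$ is a known convex polynomial of degree at most $t$, $0<\zeta\leq1$, and $1/\zeta$ and the coefficients of $f$ are at most $\poly(d/\eps)$. The mode of such a distribution can be found by convex optimization. Its density is nearly constant on a ball of inverse polynomial radius around the mode, and its second moment is polynomially bounded. By \cite{lv}, we can therefore sample from it and compute its normalizing constant to any inverse polynomial accuracy in polynomial time. We make the sampling error small enough to ignore.

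We need a variant of the tournament in \cite{kane}.

\begin{lemma}\label{tournamentLem}
Suppose we have $\poly(d/\eps)$ many $\eps$-noisy samples from $\bP$, and mixtures $H_1,\ldots,H_n$ of at most $k$ explicit distributions each. The $H_j$ may depend on the samples. In time $\poly(nd/\eps)$ we can find an index $m$ such that, with probability at least $0.95$, we have $\dtv(\bP,H_m)=O(\eps+\min_l\dtv(\bP,H_l))$.
\end{lemma}
\begin{proof}
Compute the normalizing constants to within factors $1\pm\eps$. Let $A_{jl}$ be the set where the resulting density for $H_j$ exceeds the one for $H_l$. Then $H_j(A_{jl})-H_l(A_{jl})\geq\dtv(H_j,H_l)-O(\eps)$. Each $A_{jl}$ is the positivity set of a linear combination of $2k$ exponentials of polynomials of degree at most $t$. This class has VC dimension $\poly(d)$ \cite[Theorem 8.14]{ab}, so the noisy samples give every $\bP(A_{jl})$ to within $2\eps$.

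Estimate every $H_m(A_{jl})$ to within $\eps$ by sampling, and return the $m$ whose largest discrepancy from the data is least. If $\dtv(\bP,H_l)=\Delta$, then the discrepancy of $H_l$, and hence that of $H_m$, is at most $\Delta+3\eps$. Evaluating both on $A_{ml}$ gives $\dtv(H_m,H_l)\leq2\Delta+O(\eps)$.
\end{proof}

\section{A Bernstein Inequality for Ridge Distributions}\label{BernsteinSec}

We prove Theorem \ref{BernsteinTheorem} in two steps. We first prove the inequality in the metric given by the Fisher information matrix $\E_p[\nabla^2f]$. We then show that the Cram\'er--Rao bound $\Sigma\succeq\E_p[\nabla^2f]^{-1}$ is tight up to a constant factor.

\begin{proof}[Proof of Theorem \ref{BernsteinTheorem}]
All norms and expectations are with respect to $p$. The matrix $\E[\nabla^2f]$ is positive definite. Otherwise $f$ would be affine on all lines in some direction, and $e^{-f}$ would not be integrable. By affine invariance we may assume that this matrix is $I$. Let $h_j=\phi_j''(z_j\cdot x)\geq0$ and $\bar h_j=\E[h_j]$, and discard the terms with $\bar h_j=0$. Then
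$$
\nabla^2f=\sum_jh_jz_jz_j^T,\qquad\sum_j\bar h_jz_jz_j^T=I.
$$

We first show that $\|\nabla g\|=O(\|g\|)$, by induction on the degree of $g$. Let $\xi=\nabla g$. By Cauchy--Schwarz and Fact \ref{CWFact},
$$
\E[\xi^T(\nabla^2f)\xi]=\sum_j\E[h_j(z_j\cdot\xi)^2]=O\Big(\sum_j\bar h_j\E[(z_j\cdot\xi)^2]\Big)=O(\|\xi\|^2).
$$
The inductive hypothesis, applied to each entry of $\xi$, gives $\|\nabla\xi\|=O(\|\xi\|)$. So $\|\nabla^*\xi\|=O(\|\xi\|)$ by \eqref{BochnerEq}. Hence $\|\xi\|^2=\E[g\nabla^*\xi]=O(\|g\|\|\xi\|)$, which completes the induction. Subtracting the mean of $g$ gives $\|\nabla g\|^2=O(\var(g))$.

It remains to show that the largest eigenvalue $R^2$ of $\Sigma$ is $O(1)$. Let $u$ be a corresponding unit eigenvector and let $\ell=u\cdot(x-\E x)$, so that $\|\ell\|=R$. Choose $\varphi\in C_c^\infty$ such that $\xi=\nabla\varphi$ satisfies $\|\nabla^*\xi-\ell\|\leq R/2$. Then $\|\nabla^*\xi\|\leq2R$, and
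$$
|\E\xi|\geq\E[u\cdot\xi]=\E[\ell\,\nabla^*\xi]\geq R^2/2.
$$
By \eqref{BochnerEq}, $\sum_j\E[h_j(z_j\cdot\xi)^2]\leq4R^2$. By Fact \ref{KLSFact},
$$
\|\xi\|^2=\E[(\varphi-\E\varphi)\nabla^*\xi]\leq O(R\|\xi\|)\cdot2R,
$$
so $\|\xi\|=O(R^2)$.

For $\theta>0$, the event $h_j<\theta\bar h_j$ has probability $O(\theta^{1/t})$ by Fact \ref{CWFact}. Split $\E[z_j\cdot\xi]$ according to this event and apply Cauchy--Schwarz to each part. This gives
$$
\bar h_j(z_j\cdot\E\xi)^2\leq\frac2\theta\,\E[h_j(z_j\cdot\xi)^2]+O(\theta^{1/t})\,\bar h_j\E[(z_j\cdot\xi)^2].
$$
Summing over $j$,
$$
R^4/4\leq|\E\xi|^2\leq8R^2/\theta+O(\theta^{1/t}R^4).
$$
Taking $\theta$ to be a small constant yields $R=O(1)$.
\end{proof}

\section{Moment Estimation}\label{momentsSec}

The rest of the paper proves Theorem \ref{generalTheorem}. The constant $D$ will be fixed in Section \ref{learningSec} in terms of $k$ and $t$. We first describe the inputs on which the algorithm recurses.

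\begin{definition}
Let $\alpha\leq1/2$. A mixture $\bP=\sum w_ip_i$ of at most $k$ distributions is \emph{$\alpha$-regular} if each $p_i$ has an sos-convex potential $f_i$ of degree at most $t$, and
$$
\kappa_D(p_i)\leq1/\alpha,\qquad w_i\geq\alpha,\qquad\dtv(p_i,p_j)\geq\alpha\quad(i\neq j).
$$
A finitely supported distribution $U_i$ is \emph{$\eta$-representative} for $p_i$ if all real polynomials $g$ of degree at most $2D$ satisfy
$$
\|g\|_{U_i}^2=(1\pm\eta)\|g\|_{p_i}^2,\qquad\big|\Pr\nolimits_{U_i}(g\leq0)-\Pr\nolimits_{p_i}(g\leq0)\big|\leq\eta.
$$
A finitely supported distribution $\bQ$ is an \emph{$\eta$-approximation} of $\bP$ if $\dtv(\bQ,\sum w_iU_i)\leq\eta$ for some $\eta$-representative $U_i$.
\end{definition}

With high probability, $\poly(d/\eta)$ independent samples from a log-concave distribution are $\eta$-representative. For the first condition, apply Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis of polynomials. The product of two basis elements has variance $O(1)$ by Fact \ref{CWFact}. The second condition follows from the VC inequality.

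For quartic forms $F,G$ in the coefficients of a polynomial $g$ of degree at most $D$, write $F\sos G$ if $G-F$ is a sum of squares. We use two simple rules. An inequality between quadratic forms in $h$ gives an sos inequality on substituting $h=g^2$. Inequalities between nonnegative quadratic forms in $g$ may be multiplied to give an sos inequality.

\begin{lemma}\label{certificateLem}
If $p$ is log-concave and $\kappa_D(p)\leq\kappa$, then $\E_p[g^4]\sos O(\kappa^{2D})\|g\|_p^4$.
\end{lemma}
\begin{proof}
Take $p$ to have identity covariance. Applying Fact \ref{KLSFact} to $h$ and then to its derivatives gives $\|h\|_p^2\leq O(1)\sum_{n=0}^{2D}|\E_p\nabla^nh|^2$ when $\deg h\leq2D$. Substitute $h=g^2$. By the product rule, $\E\nabla^n(g^2)$ is a sum of $2^n$ tensors, each obtained by permuting the indices of some $\E[\nabla^ag\otimes\nabla^bg]$ with $a+b=n$. Thus
$$
\E_p[g^4]\sos O(1)\sum_{a,b\leq D}\big|\E_p[\nabla^ag\otimes\nabla^bg]\big|^2.
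$$
Let $X,Y$ be entries of $\nabla^ag$ and $\nabla^bg$, and let $x,x'$ be independent samples. Then
$$
\E[X^2]\E[Y^2]-\E[XY]^2=\tfrac12\E\big[(X(x)Y(x')-X(x')Y(x))^2\big],
$$
which is a sum of squares. Summing over entries, the $(a,b)$ term above is $\sos\|\nabla^ag\|_p^2\|\nabla^bg\|_p^2\sos\kappa^{a+b}\|g\|_p^4$.
\end{proof}

\begin{proposition}\label{momentsProp}
Let $\bQ$ be an $\eta$-approximation of an $\alpha$-regular mixture $\bP$, where $\eta\leq\alpha^C$ for a large constant $C$. From $\bQ$ we can compute in polynomial time a finitely supported distribution $\tP$ such that
$$
\|g\|_{\tP}^2=(1\pm\eta^{1/3})\|g\|_\bP^2\qquad\textrm{whenever }\deg g\leq D.
$$
\end{proposition}
\begin{proof}
Let $U=\sum w_iU_i$, and write $\mu(G)$ for the integral of $G$ against a measure $\mu$. We have $U_i(g^4)\sos2p_i(g^4)$ and $p_i(g^2)\leq(2/\alpha)U(g^2)$. Lemma \ref{certificateLem} therefore gives $U(g^4)\sos B\,U(g^2)^2$ for a known $B=\alpha^{-O(1)}$.

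We maintain a nonnegative measure $W$ with $\|W-U\|_1\leq2\eta$, starting from $W=\bQ$. Cauchy--Schwarz, applied to the positive and negative parts of $W-U$, gives
\begin{equation}\label{twoSidedEq}
-\sqrt{2\eta\,U(g^4)}\leq W(g^2)-U(g^2)\leq\sqrt{2\eta\,W(g^4)}.
\end{equation}
In particular $U(g^2)\leq2W(g^2)$.

Consider linear functionals $\Lambda$ on quartic forms in $g$ that are nonnegative on squares and satisfy $\Lambda[W(g^2)^2]=1$. Maximizing $\Lambda[W(g^4)]$ over these is a semidefinite program, which we write in a basis orthonormal for $W$. Solving it approximately, we either learn that the maximum is at most $16B$ or find a $\Lambda$ with value at least $8B$.

In the first case, taking $\Lambda$ to be a point evaluation shows that $W(g^4)\leq16B\,W(g^2)^2$ for all $g$. Then \eqref{twoSidedEq} gives $W(g^2)=(1\pm O(\sqrt{B\eta}))U(g^2)$, and we return $W$ after normalizing it.

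In the second case, let $s(x)=\Lambda[g(x)^4]\geq0$. Then $W(s)\geq8B$, whereas $U(s)\leq B\Lambda[U(g^2)^2]\leq4B$. Let $s^*$ be the maximum of $s$ on the support of $W$, and multiply $W$ by $1-s/s^*$. For $w,u\geq0$ and $\theta\in[0,1]$ we have
$$
|(1-\theta)w-u|\leq(1-\theta)|w-u|+\theta u\leq|w-u|-\theta w+2\theta u.
$$
So $\|W-U\|_1$ increases by at most $(2U(s)-W(s))/s^*\leq0$. The support of $W$ loses a point, so the process ends after polynomially many steps.
\end{proof}

\section{Separated Mixtures}\label{separatedSec}

One round of our algorithm is described by the following statement, whose proof is completed in Section \ref{combineSec}.

\begin{proposition}\label{roundProp}
There are constants $C$ and $0<c_0<1$ with the following property. Let $\bQ$ be an $\eta$-approximation of an $\alpha$-regular mixture $\bP$, with $\eta\leq\alpha^C$. In time polynomial in $d/\eta$ and the size of $\bQ$, and with probability at least $\eta^{O(1)}$, we can do one of the following:
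\begin{enumerate}
\item Return a mixture of explicit distributions, one for each component of $\bP$, that is within $\eta^{c_0}$ of $\bP$ in total variation distance.
\item \emph{Split} $\bP$. That is, for some partition of the components into two nonempty sets, return $\eta^{c_0}$-approximations of the two normalized submixtures.
\end{enumerate}
\end{proposition}

\subsection{Choosing a Scale}

Compute $\tP$ using Proposition \ref{momentsProp}, and change coordinates so that $\tP$ has mean $0$ and covariance $I$. From now on $\|g\|$ means $\|g\|_{\tP}$, which the algorithm can compute. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $p_i$, and let $\sigma_i^2$ be the least eigenvalue of $\Sigma_i$.

Let $M$ be a large constant. One of the $k+1$ disjoint intervals $(\eta^{1/M^{j-1}},\eta^{1/M^j}]$, for $1\leq j\leq k+1$, contains no $\sigma_i$. Guess it and call it $(\tau,\delta]$, so that $\eta\leq\tau=\delta^M$. A component is \emph{thick} if $\sigma_i>\delta$, and \emph{thin} if $\sigma_i\leq\tau$. We choose $C$ after $M$, so $\delta$ may be assumed smaller than any fixed power of $\alpha$.

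We write $a\lesssim b$ if $a\leq\delta^{-O(1)}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. A quantity is \emph{negligible} if it is at most $\tau^{\Omega(1)}$. In both conventions the exponents are known constants that \emph{do not depend on $M$}. Only finitely many of them occur. So for large enough $M$, any quantity that is $\lesssim$ a negligible one is itself negligible, and negligible quantities are smaller than every fixed power of $\delta$ that we compare them with.

For polynomials of degree at most $D$ we have $\|g\|_{p_i}^2\leq(2/\alpha)\|g\|^2$, and in particular $\Sigma_i\preceq(2/\alpha)I$. Together with Fact \ref{KLSFact}, this gives
\begin{equation}\label{basicEq}
\|g\|_{p_i}\lesssim\|g\|,\qquad\var_{p_i}(g)\leq\delta^{-1}\|\nabla g\|^2.
\end{equation}

For each thin component, let $\ell_j=u_j\cdot(x-\mu_j)$, where $u_j$ is a unit eigenvector of $\Sigma_j$ with eigenvalue $\sigma_j^2$. Then $\|\ell_j\|_{p_j}\leq\tau$. Since $|u_j\cdot\mu_j|\leq\|u_j\cdot x\|_{p_j}\lesssim1$, we also have $\|\ell_j\|\approx1$. Let $\psi$ be the product of the $\ell_j$, with $\psi=1$ if no component is thin. By \eqref{productEq} and \eqref{basicEq},
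\begin{equation}\label{psiEq}
\|\psi\|_{p_j}\lesssim\tau\qquad\textrm{for every thin }p_j.
\end{equation}
The polynomial $\psi$ is used only in the analysis.

Finally, we can obtain typical points of a component by sampling from $\bQ$. Consider $O(1)$ polynomial inequalities of degree at most $2D$ whose failure probabilities under $p_i$ sum to at most $1/4$. Then
\begin{equation}\label{sampleEq}
\Pr\nolimits_{\bQ}(\textrm{all of them hold})\geq w_i(3/4-O(\eta))-\eta\geq\alpha/2.
\end{equation}

\subsection{Splitting}

\begin{lemma}\label{splitLem}
Given a real polynomial $g\neq0$ of degree at most $D$ with $\|g\|_{p_i}\leq\delta\|g\|$ for some $i$, we can split $\bP$ with probability at least $1/k$.
\end{lemma}
\begin{proof}
Normalize $\|g\|=1$, so that $\|g\|_{p_j}\geq1/2$ for some $j$. Let $\rho=\delta^{1/(2k+2)}$. The $k$ disjoint intervals $(\rho^{2n+1},\rho^{2n-1})$, for $1\leq n\leq k$, lie in $(\delta,1/2)$. So one of them contains none of the numbers $\|g\|_{p_j}$, and we guess which. This interval divides the components into two nonempty groups.

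Let $S=\{x:g(x)^2\leq\rho^{4n}\}$. A component in the lower group has mass at most $\rho^2$ outside $S$, by Markov's inequality. A component in the upper group has mass $O(\rho^{1/D})$ inside $S$, by Fact \ref{CWFact}. The same bounds hold for the $U_j$ up to an error of $\eta$. Each group has weight at least $\alpha$. Conditioning $\bQ$ on $S$ and on its complement therefore gives approximations of the two submixtures with parameter $O((\rho^{1/D}+\eta)/\alpha)$. Since $\delta\leq\eta^{1/M^{k+1}}$, this is at most $\eta^{c_0}$ for small enough $c_0$ and large enough $C$.
\end{proof}

\begin{lemma}\label{separatedLem}
We can split $\bP$ with probability $\delta^{O(1)}$ in either of the following cases:
\begin{enumerate}
\item Some $g$ of degree at most $D$ has $\var_{\tP}(g)>\delta^{-4}\|\nabla g\|^2$.
\item Every component is thin.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find a $g$ with mean $0$ and variance $1$ under $\tP$, and with $\var_{p_i}(g)\leq\delta^3$ for some $i$. Indeed, $|\E_{p_i}g|\lesssim1$, so we can guess $b$ within $\delta/2$ of $\E_{p_i}g$ and apply Lemma \ref{splitLem} to $g-b$.

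In the first case, we find a polynomial with the stated property by an eigenvector computation and normalize it. It is suitable by \eqref{basicEq}.

In the second case, $\|\psi\|\lesssim\tau$ by \eqref{psiEq}. Let $n=\deg\psi\leq k$. Some unit vector $y$ in the span of the $u_j$ has $|u_j\cdot y|=\Omega(1)$ for all $j$, so the constant tensor $\nabla^n\psi$ has norm $\Omega(1)$. Hence $\|\nabla^l\psi\|/\|\nabla^{l+1}\psi\|$ is negligible for some $l<n$. It follows that $\|h\|/\|\nabla h\|$ is negligible for some nonzero entry $h$ of $\nabla^l\psi$. An eigenvector computation therefore finds a polynomial $h$ of degree at most $k$ with $\|\nabla h\|=1$ and $\|h\|$ negligible.

Some component has $\|\nabla h\|_{p_i}\geq1/2$. On the other hand, the bound on $\kappa_D(p_i)$ shows that $\|\Sigma_i^{1/2}\nabla h\|_{p_i}\lesssim\|h\|$. Draw $x_0$ from $\bQ$. By Fact \ref{CWFact}, Markov's inequality and \eqref{sampleEq}, with probability at least $\alpha/2$ we have that $|\nabla h(x_0)|=\Omega(1)$ and that $|\Sigma_i^{1/2}\nabla h(x_0)|$ is negligible. Then $g(x)=x\cdot\nabla h(x_0)/|\nabla h(x_0)|$ is suitable.
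\end{proof}

The idea of reading a normal direction off the gradient of a vanishing polynomial comes from generalized principal component analysis \cite{gpca}.

\section{Learning Components of Non-Separated Mixtures}\label{learningSec}

We now assume that Lemma \ref{separatedLem} does not apply. Thus there are thick components $p_1,\ldots,p_r$ with $r\geq1$, possibly along with some thin ones, and
\begin{equation}\label{mixturePoincareEq}
\var_{\tP}(g)\lesssim\|\nabla g\|^2\qquad\textrm{whenever }\deg g\leq D.
\end{equation}
Our goal is the following.

\begin{proposition}\label{thickProp}
In this situation we can find, in polynomial time and with probability $\tau^{O(1)}$, explicit distributions with sos-convex potentials $\hat f_1,\ldots,\hat f_r$ such that each $\var_{p_i}(\hat f_i-f_i)$ is negligible.
\end{proposition}

Every degree used in the proof is bounded in terms of $k$ and $t$, without reference to $D$. We fix $D$ to exceed all of these bounds. The lemmas below are stated for polynomials of such bounded degrees.

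\subsection{Normalization}

Let $\nabla_i^*$ be the operator $\nabla^*$ associated with $p_i$.

\begin{lemma}\label{normsLem}
For thick $p_i$, polynomials $g$ and polynomial vector fields $\xi$,
$$
\|g\|\approx\|g\|_{p_i},\qquad\|\nabla g\|\lesssim\|g\|,\qquad\|\nabla_i^*\xi\|\lesssim\|\xi\|.
$$
\end{lemma}
\begin{proof}
Thickness and the bound on $\kappa_D(p_i)$ give $\|\nabla g\|_{p_i}\lesssim\|g\|_{p_i}$. By \eqref{basicEq} and \eqref{mixturePoincareEq},
$$
|\E_{p_i}g-\E_{\tP}g|\leq\|g-\E_{\tP}g\|_{p_i}\lesssim\|g-\E_{\tP}g\|\lesssim\|\nabla g\|.
$$
Hence $\|g\|\lesssim\|g\|_{p_i}+\|\nabla g\|$. By induction on the degree, $\|\nabla g\|\lesssim\|\nabla g\|_{p_i}\lesssim\|g\|_{p_i}$. This proves the first two claims. For the third, let $h=\nabla_i^*\xi$ and note that $\|h\|_{p_i}^2=\E_{p_i}[\xi\cdot\nabla h]\lesssim\|\xi\|\|h\|$.
\end{proof}

The gradients $\nabla f_i$ have norm $\approx\sqrt d$, so we subtract a common reference potential. We obtain it by score matching \cite{hyvarinen}. Solve the linear system
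$$
\E_{\tP}[\nabla f_0\cdot\nabla g]=\E_{\tP}[\Delta g]\qquad\textrm{for all $g$ of degree at most $t$}
$$
for a polynomial $f_0$ of degree at most $t$. The system is positive definite modulo constants. For $i\leq r$ put $g_i=f_0-f_i$. Taking $g=g_i$ gives $\|\nabla g_i\|^2=-\E_{\tP}[\nabla_i^*\nabla g_i]\lesssim\|\nabla g_i\|$. Also, Lemma \ref{distanceLem} and \eqref{basicEq} give $\alpha\leq\dtv(p_i,p_j)\lesssim\|\nabla(g_i-g_j)\|$. Therefore
\begin{equation}\label{sizeEq}
\|\nabla g_i\|\lesssim1,\qquad\|\nabla(g_i-g_j)\|\approx1\quad(i\neq j).
\end{equation}

\subsection{Complex Directions}

Let $v\in\C^d$ be a standard complex Gaussian vector, with $\E|v_j|^2=1$. The monomials $v_1^{n_1}\cdots v_d^{n_d}$ are orthogonal, with squared norms $n_1!\cdots n_d!$. Consequently, on polynomials in $v$, multiplication by $v_j$ is adjoint to $\partial/\partial v_j$. Also, $\E|\nabla_vc|^2\leq m\E|c|^2$ when $\deg c\leq m$.

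Let $\cV_m$ be the space of complex polynomials in $(x,v)$ of degree at most $m$. These do not involve $\bar v$. Put $\|c\|^2=\E_{x\sim\tP}\E_v|c(x,v)|^2$. By Lemma \ref{normsLem}, we get an equivalent norm by taking $x\sim p_i$ for any thick $p_i$. In that case $(x,v)$ is log-concave, so \eqref{productEq} gives $\|bc\|\approx\|b\|\|c\|$. In particular, $\|\psi\|\approx1$.

Let $\partial=v\cdot\nabla_x$. By adjointness, $\|\partial c\|^2\leq\|\nabla_xc\|\|\nabla_v\partial c\|$, and so $\|\partial c\|\lesssim\|c\|$. Put $a_i=\partial g_i$. By \eqref{sizeEq}, we have $\|a_i\|\lesssim1$ and $\|a_i-a_j\|\approx1$ for $i\neq j$.

The \emph{restriction} of $c$ to a line is the univariate polynomial
$$
c_{x,v}(s)=c(x+sv,v)=\sum_n\frac{s^n}{n!}(\partial^nc)(x,v).
$$
Restriction preserves products and turns $\partial$ into $d/ds$. The bound on $\partial$ shows that it also preserves size:
\begin{equation}\label{restrictionEq}
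\E_{x\sim p_1}\E_v|c_{x,v}|^2\approx\|c\|^2.
\end{equation}

\subsection{Finding a Differential Equation}

Define $\cD=\partial+(\partial f_0)$, where the second term acts by multiplication. For $i\leq r$ and any polynomial $b$,
\begin{equation}\label{actionEq}
\cD(bp_i)=(\partial b+a_ib)p_i.
\end{equation}
We also apply $\cD$ to $\tP$, in the sense of generalized functions. So let $F$ be a polynomial in $v$ whose coefficients are finite linear combinations of polynomial multiples of the densities $p_i$, point masses, and derivatives of point masses. Define
$$
\langle F,g\rangle=\E_v\int F\,\overline g\,dx,\qquad[F]_m=\max\{|\langle F,g\rangle|:g\in\cV_m,\ \|g\|\leq1\}.
$$
The seminorm $[F]_m$ measures how visible $F$ is to moments of degree $m$.

\begin{lemma}\label{weakLem}
We have $[cF]_m\lesssim\|c\|[F]_{m+\deg c}$ and $[\cD F]_m\lesssim[F]_{m+t}$. Moreover, $[\bP-\tP]_m$ is negligible, and so is $[\psi p_j]_m$ for every thin $p_j$.
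\end{lemma}
\begin{proof}
For each $x$, let $h$ be the orthogonal projection of $\overline cg$ onto the polynomials in $v$. Then $h\in\cV_{m+\deg c}$ and $\langle cF,g\rangle=\langle F,h\rangle$. Also $\|h\|\leq\|cg\|\lesssim\|c\|\|g\|$, which proves the first bound.

For the second, let $\xi=\nabla_vg$. Adjointness in $v$ and integration by parts in $x$ give $\langle\cD F,g\rangle=\langle F,h\rangle$, where now
$$
h=\nabla f_0\cdot\xi-\mathrm{div}_x\,\xi=\nabla_1^*\xi+\nabla g_1\cdot\xi.
$$
Apply Lemma \ref{normsLem}, \eqref{productEq} and \eqref{sizeEq} for each fixed $v$. This gives $\|h\|\lesssim\|\xi\|=O(\|g\|)$.

Finally, if $F$ does not depend on $v$, then $\langle F,g\rangle=\int F\,\overline{g(x,0)}\,dx$, and $\|g(\cdot,0)\|\leq\|g\|$. Polarizing Proposition \ref{momentsProp} thus gives $[\bP-\tP]_m=O(\eta^{1/3})$. Cauchy--Schwarz, \eqref{basicEq} and \eqref{psiEq} give $[\psi p_j]_m\lesssim\tau$.
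\end{proof}

The next lemma says that thick components cannot cancel one another in all low degree moments, even after each is multiplied by a polynomial.

\begin{lemma}\label{isolationLem}
For every $m$ there is an $m'$, depending only on $m,k,t$, such that all $b_1,\ldots,b_r\in\cV_m$ satisfy
$$
\max_i\|b_i\|\lesssim\Big[\sum_{i=1}^rb_ip_i\Big]_{m'}.
$$
\end{lemma}
\begin{proof}
We first claim that if $\|a\|\approx1$, then $\|(\partial+a)b\|\gtrsim\|b\|$. Take $x\sim p_1$ and $v$ random. By \eqref{restrictionEq}, Fact \ref{CWFact} and Markov's inequality, with probability at least $1/2$ we have both $|a_{x,v}|\approx1$ and $|b_{x,v}|\gtrsim\|b\|$. On this event, the first part of Lemma \ref{univariateLem} shows that the restriction of $(\partial+a)b$ has norm $\gtrsim\|b\|$. The claim now follows from \eqref{restrictionEq}.

We induct on the number of terms in the sum. For a single term, testing against $b_i$ gives $[b_ip_i]_m\gtrsim\|b_i\|$. With more terms, fix $i$, choose another index $j$, and apply $(\cD-a_j)^{m+1}$ to the sum. By \eqref{actionEq}, this replaces each $b_l$ by $(\partial+a_l-a_j)^{m+1}b_l$. The $j$-th term disappears, because $\partial$ lowers the degree in $x$. By the claim, the new coefficient of $p_i$ has norm $\gtrsim\|b_i\|$. The inductive hypothesis bounds this coefficient by a seminorm of the new sum, and Lemma \ref{weakLem} bounds that by a seminorm of the original sum.
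\end{proof}

For an operator $L=\sum_{n=0}^rc_n\cD^n$ with polynomial coefficients, let $\|L\|^2=\sum_n\|c_n\|^2$. For $i\leq r$ we have $Lp_i=R_ip_i$, where the \emph{residual} $R_i$ is the polynomial $\sum_nc_n(\partial+a_i)^n1$.

\begin{lemma}\label{operatorLem}
Given $r$, we can compute in polynomial time such an operator $L$, with coefficients of bounded degree, for which $\|L\|=1$ and $\|R_1\|,\ldots,\|R_r\|$ are negligible.
\end{lemma}
\begin{proof}
We first show that some operator nearly annihilates $\tP$. Let $L_0$ be multiplication by $\psi$. For $j=1,\ldots,r$, write $L_{j-1}p_j$ as a scalar multiple of $b_jp_j$ with $\|b_j\|=1$, taking $b_j=1$ if it vanishes. Then set
$$
L_j=\big(b_j\cD-b_ja_j-(\partial b_j)\big)L_{j-1}.
$$
By \eqref{actionEq}, $L_r$ annihilates $p_1,\ldots,p_r$. Using $\cD(cF)=c\cD F+(\partial c)F$, we can write it as $\sum_{n\leq r}c_n\cD^n$. Here the $c_n$ lie in $\cV_{m_1}$ for some $m_1$ depending only on $k$ and $t$. The leading coefficient is $\psi b_1\cdots b_r$, so $\|L_r\|\gtrsim1$. Furthermore,
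$$
L_r\tP=L_r(\tP-\bP)+\sum_{j\textrm{ thin}}w_jL_rp_j.
$$
The first step of $L_r$ is multiplication by $\psi$. So Lemma \ref{weakLem} shows that $[L_r\tP]_m$ is negligible for each bounded $m$.

Let $m_2$ be large in terms of $m_1,k,t$. The algorithm minimizes $[L\tP]_{m_2}$ over operators of order at most $r$ with coefficients in $\cV_{m_1}$ and $\|L\|=1$. Both $[L\tP]_{m_2}^2$ and $\|L\|^2$ are known Hermitian forms in $L$, so this is an eigenvector computation. Comparison with $L_r/\|L_r\|$ shows that the minimum is negligible. By Lemma \ref{weakLem}, $[L\bP]_{m_2}$ is then negligible too.

To pass to the individual components, write
$$
\sum_{i=1}^rw_i\psi^{r+1}R_ip_i=\psi^{r+1}L\bP-\sum_{j\textrm{ thin}}w_j\psi^{r+1}Lp_j.
$$
Let $m'$ be the degree that Lemma \ref{isolationLem} requires for the left side. It depends only on $m_1,k,t$, so we may take $m_2\geq m'+k(k+1)$. Then $[\psi^{r+1}L\bP]_{m'}$ is negligible. For the thin terms, we use the identity
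$$
\psi^{n+1}\cD^np_j=\big(\psi\cD-n(\partial\psi)\big)\big(\psi^n\cD^{n-1}p_j\big).
$$
By Lemma \ref{weakLem} and induction on $n$, the left side has negligible seminorms of each bounded degree. Hence $[\psi^{r+1}Lp_j]_{m'}$ is negligible. Lemma \ref{isolationLem} now shows that $\|w_i\psi^{r+1}R_i\|\approx\|R_i\|$ is negligible.
\end{proof}

\subsection{Solving the Equation}

For a point $x$ and $i\leq r$, let
$$
T_i(v)=g_i(x+v)-g_i(x),\qquad\chi_i(s)=T_i(sv),\qquad L_{x,v}=\sum_n(c_n)_{x,v}(s)\,(d/ds)^n.
$$
Since $\chi_i'=(a_i)_{x,v}$, we have
\begin{equation}\label{lineEq}
e^{-\chi_i}L_{x,v}e^{\chi_i}=(R_i)_{x,v}.
\end{equation}
Consider the quantities $|L_{x,v}|^2$, $|\chi_i|^2$, $|\chi_i-\chi_j|^2$ and $|(R_i)_{x,v}|^2$. The average of each over $v$ is a nonnegative polynomial in $x$. Call $x$ \emph{typical} if each of these polynomials is within a large constant factor of its mean under $p_1$. By Fact \ref{CWFact} and Markov's inequality, we can choose the factor so that the failure probabilities under $p_1$ sum to at most $1/10$.

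Let $\nu$ be the negligible bound on the $\|R_i\|$ from Lemma \ref{operatorLem}. By \eqref{restrictionEq}, a typical $x$ satisfies, for $i\neq j$,
\begin{equation}\label{typicalEq}
\E_v|L_{x,v}|^2\approx1,\quad\E_v|\chi_i|^2\lesssim1,\quad\E_v|\chi_i-\chi_j|^2\approx1,\quad\E_v|(R_i)_{x,v}|^2\lesssim\nu^2.
\end{equation}

\begin{lemma}\label{derivativeLem}
Fix $i\leq r$. Given a typical $x$, we can compute in polynomial time, with probability $\tau^{O(1)}$, real symmetric tensors at negligible Frobenius distance from $\nabla g_i(x),\ldots,\nabla^tg_i(x)$.
\end{lemma}
\begin{proof}
We first solve the equation on a single line. Let $A$ be as in Lemma \ref{univariateLem}, and let $\rho=\nu^{1/(2A)}$, which is negligible. Call $v$ \emph{good} if for all $j\leq r$ and all $l\neq j$,
$$
\rho\leq|L_{x,v}|\leq1/\rho,\qquad|\chi_j|\leq1/\rho,\qquad|\chi_j-\chi_l|\geq\rho,\qquad|(R_j)_{x,v}|\leq\rho^A/2.
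$$
By \eqref{typicalEq}, Fact \ref{CWFact} and Markov's inequality, $v$ is good except with negligible probability.

Consider the polynomials $\chi$ of degree at most $t$ with $\chi(0)=0$ and $|\chi|\leq1/\rho$. Take a net of this set whose spacing is a large constant power of $\rho$. Keep the points of the net with $|e^{-\chi}L_{x,v}e^\chi|<\rho^A$, and let $Y(v)$ be the list of their values $\chi(1)$.

Suppose that $v$ is good. The map $\chi\mapsto e^{-\chi}L_{x,v}e^\chi$ is $\rho^{-O(1)}$-Lipschitz on this set, so by \eqref{lineEq} we keep a point within $\rho$ of each $\chi_j$. Conversely, any point $\chi$ that we keep is within $\rho$ of some $\chi_j$. Otherwise $\chi,\chi_1,\ldots,\chi_r$ would contradict the second part of Lemma \ref{univariateLem}. Thus $Y(v)$ is within Hausdorff distance $O(\rho)$ of $\{T_1(v),\ldots,T_r(v)\}$.

Next we determine which value belongs to $T_i$. Take $k(2t+1)$ equally spaced angles $\theta_l\in[0,2\pi)$. For independent standard complex Gaussians $v_*$ and $v$, each vector $v_*\cos\theta_l+v\sin\theta_l$ is again a standard complex Gaussian. So all of these vectors are good except with some negligible probability, which we bound by a known power $\beta$ of $\tau$.

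The coefficients of $\chi_j$ are the homogeneous parts of $T_j$, and these are orthogonal. So \eqref{typicalEq} gives $\E|T_i|^2\lesssim1$ and $\E|T_i-T_j|^2\approx1$ for $j\neq i$. Draw $v_*$ once. By Markov's inequality and Fact \ref{CWFact}, with probability at least $1/2$ both of the following hold:
\begin{itemize}
\item Except with probability $4\beta$ over $v$, all of the vectors $v_*\cos\theta_l+v\sin\theta_l$ are good.
\item $|T_i(v_*)|\lesssim1$, and $|T_i(v_*)-T_j(v_*)|\gtrsim1$ for all $j\neq i$.
\end{itemize}
Guess a number $y$ within $\rho$ of $T_i(v_*)$.

Given $v$, search for a trigonometric polynomial $q$ of degree at most $t$ such that $q(0)$ is within $O(\rho)$ of $y$, and each $q(\theta_l)$ is within $O(\rho)$ of an element of $Y(v_*\cos\theta_l+v\sin\theta_l)$. There are $\poly(1/\rho)$ ways to choose these elements. For each choice, bounding real and imaginary parts gives a linear program of constant size.

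Suppose that all of the vectors are good, and let $q_j(\theta)=T_j(v_*\cos\theta+v\sin\theta)$. Then $q_i$ is a solution. By the pigeonhole principle, any solution $q$ is within $O(\rho)$ of a single $q_j$ at $2t+1$ of the angles. By interpolation, it is then within $O(\rho)$ of $q_j$ everywhere. Evaluating at $\theta=0$ forces $j=i$. Hence $q(\pi/2)=T_i(v)+O(\rho)$.

Let $\hat T(v)$ be the point nearest to $q(\pi/2)$ in the disc of radius $\beta^{-1/4}$ about $0$, and let $\hat T(v)=0$ if the search fails. Truncating $T_i$ to this disc changes it by at most $\beta^{1/4}|T_i|^2$ at each point. Using Fact \ref{CWFact}, we obtain
$$
(\E_v|\hat T-T_i|^2)^{1/2}\leq O(\rho)+2\beta^{-1/4}\sqrt{4\beta}+\beta^{1/4}(\E|T_i|^4)^{1/2}\lesssim\rho+\beta^{1/4}.
$$
Evaluating $\hat T$ at $\poly(d/\tau)$ random points gives its orthogonal projection onto the polynomials of degree at most $t$, to within $\tau$. The result is at negligible $L^2$ distance from $T_i$. Finally, the degree $n$ part of $T_i$ is $\nabla^ng_i(x)\cdot v^{\otimes n}/n!$, and $\E|S\cdot v^{\otimes n}|^2=n!\,|S|^2$ for every symmetric tensor $S$. We can therefore read off the required tensors and take their real parts.
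\end{proof}

Taylor expansion around one point would magnify these errors by powers of $d$. We avoid this by using a new point for each order of derivative.

\begin{proof}[Proof of Proposition \ref{thickProp}]
Guess $r$, compute $L$, and treat each $i\leq r$ separately. We build a polynomial $\hat g$ of degree at most $t$, starting from $\hat g=0$, in stages $n=t,t-1,\ldots,1$. At the start of stage $n$ we require that $\|\nabla^{n+1}(\hat g-g_i)\|$ be negligible. This is trivial for $n=t$.

Let $e=\nabla^n(\hat g-g_i)$ and $\bar e=\E_{p_1}e$. By \eqref{basicEq}, $\|e-\bar e\|_{p_1}$ is negligible. Draw a new point $x$ from $\bQ$. By \eqref{sampleEq}, with probability at least $\alpha/2$ it is typical and satisfies $|e(x)-\bar e|\leq10\|e-\bar e\|_{p_1}$. Lemma \ref{derivativeLem} then gives an estimate $S$ of $\nabla^ng_i(x)$. Add to $\hat g$ the homogeneous polynomial of degree $n$ whose $n$-th derivative is $S-\nabla^n\hat g(x)$. The new value of $\nabla^n(\hat g-g_i)$ is
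$$
(e-\bar e)+(\bar e-e(x))+(S-\nabla^ng_i(x)).
$$
Each of the three terms has negligible norm, by Lemma \ref{normsLem} for the first. After stage $1$, the quantity $\|\nabla(\hat g-g_i)\|=\|\nabla(f_i-f_0+\hat g)\|$ is negligible.

It remains to make the potential convex. Applying Lemma \ref{normsLem} to constant vector fields gives $\|\nabla f_i\|\lesssim\sqrt d$, and the same bound follows for all higher derivatives. So there is a point $x$ at which $|x|$ and all $|\nabla^nf_i(x)|$, for $n\geq1$, are $\lesssim\sqrt d$. By Taylor's formula, the nonconstant coefficients of $f_i$ are at most a known $B=(d/\delta)^{O(1)}$ in absolute value.

Minimize $\|\nabla(f-f_0+\hat g)\|$, to within $\tau$, over sos-convex polynomials $f$ of degree at most $t$ with $f(0)=0$ and coefficients bounded by $B$. This is a semidefinite program, and $f_i-f_i(0)$ is feasible. Hence $\|\nabla(f-f_i)\|$ is negligible for the solution $f$. We return $\hat f_i=f+\tau|x|^2/d$. The added term has a gradient of norm at most $2\tau$, so \eqref{basicEq} completes the proof.
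\end{proof}

\section{Putting Everything Together}\label{combineSec}

We first finish the description of one round.

\begin{proof}[Proof of Proposition \ref{roundProp}]
Choose the scale as in Section \ref{separatedSec}. Guess whether one of the cases of Lemma \ref{separatedLem} holds, and if so, split $\bP$. Otherwise apply Proposition \ref{thickProp} to obtain distributions $\hat p_1,\ldots,\hat p_r$, and guess weights $\hat w_i$ within $\tau$ of the $w_i$. By Lemma \ref{distanceLem}, each $\dtv(p_i,\hat p_i)$ is negligible.

Guess whether there is a thin component. If there is none, return $\sum\hat w_i\hat p_i$ after normalizing the weights. Its error is negligible, and hence at most $\delta\leq\eta^{c_0}$.

If there is one, we subtract the components that we have learned. Draw a $\tau$-representative sample $\hat U_i$ from each $\hat p_i$. On polynomials of degree at most $k$, form the quadratic form
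$$
G(g)=\|g\|^2-\sum_{i=1}^r\hat w_i\|g\|_{\hat U_i}^2.
$$
By Proposition \ref{momentsProp}, Lemma \ref{distanceLem} and \eqref{basicEq}, $G(g)$ differs from $\sum_{j\textrm{ thin}}w_j\|g\|_{p_j}^2$ by a negligible multiple of $\|g\|^2$. Find a $g$ that minimizes $G$ subject to $\|g\|=1$. Since $\|\psi\|\approx1$, the bound \eqref{psiEq} shows that the minimum is at most a negligible quantity. Thus $\|g\|_{p_j}$ is negligible for every thin $p_j$, and Lemma \ref{splitLem} splits $\bP$.

There are $O(1)$ guesses and random steps in all. Each succeeds with probability at least $\tau^{O(1)}\geq\eta^{O(1)}$, given that the earlier ones do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generalTheorem}]
We may assume that $\eps$ is small and that $\kappa\leq\eps^{-c}$, since otherwise the error bound is trivial.

We begin by passing to a regular mixture. Let $C_1=C/c_0^k$, and define
$$
\eps_0=\eps,\qquad\alpha_j=(10\eps_j)^{1/C_1},\qquad\eps_{j+1}=\eps_j+\alpha_j.
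$$
Choose $c$ small enough that $\alpha_j\leq\eps^c$ for all $j\leq k$. Start with $\bP_0=\bP$. If $\bP_j$ has a component of weight less than $\alpha_j$, move that weight to another component. If instead it has two components at distance less than $\alpha_j$, move the weight of one to the other. Either step produces a mixture $\bP_{j+1}$ with fewer components, within $\alpha_j$ of $\bP_j$. The process stops at some $j<k$. Then $\dtv(\bP,\bP_j)\leq\eps_j$, and $\bP_j$ is $\alpha_j$-regular because $\kappa\leq\eps^{-c}\leq1/\alpha_j$. The algorithm guesses $j$.

Take $\poly(d/\eps)$ noisy samples, and let $\bQ$ be their empirical distribution. Couple the clean samples with independent samples from $\bP_j$. With probability at least $0.95$, all of the following hold:
\begin{itemize}
\item The two lists differ in at most a $2\eps_j$-fraction of places.
\item The fraction of samples from each component of $\bP_j$ is within $\eps/k$ of its weight.
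\item The samples from each component of $\bP_j$ are $\eps$-representative.
\end{itemize}
Whatever the adversary does, $\bQ$ is then an $\eta_0$-approximation of $\bP_j$, where $\eta_0=10\eps_j=\alpha_j^{C_1}$.

Apply Proposition \ref{roundProp}, and recurse on both parts whenever it splits. Submixtures of an $\alpha_j$-regular mixture are $\alpha_j$-regular. At depth $n$ the approximation parameter is $\eta_n=\eta_0^{c_0^n}$, which is at most $\alpha_j^C$ for all $n\leq k$. So the proposition applies at every step. Splits are nontrivial, so a successful run has depth less than $k$ and makes fewer than $2k$ calls.

At each leaf we obtain a hypothesis within $\eta_k$ of the corresponding submixture. Guess the total weight of each leaf to within $\eps$, and combine these hypotheses. With probability $\eps^{O(1)}$, the result is a mixture of at most $k$ explicit distributions whose distance from $\bP$ is $O(\eta_k+\eps+\eps_j)=O(\eps^c)$.

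Repeat this $\poly(1/\eps)$ times on the same samples, discarding any output with more than $k$ components. With probability at least $0.95$, some run succeeds. Lemma \ref{tournamentLem} then selects a hypothesis with error $O(\eps^c)$. The total failure probability is at most $0.15$.
\end{proof}

\section{Conclusions and Further Work}\label{conclusionsSec}

Our algorithm uses no formula for the moments of a component. It relies on convexity, on the polynomial form of the potential, and on a two-sided comparison between polynomials and their gradients. We mention three questions that remain.

The first is whether Theorem \ref{BernsteinTheorem} holds for every convex polynomial potential of bounded degree. Our proof writes the Hessian as a sum of fixed positive semidefinite matrices with nonnegative polynomial weights, which is not possible in general. By Theorem \ref{generalTheorem}, a positive answer would extend Theorem \ref{mainTheorem} to all sos-convex potentials with no change to the algorithm.

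The second is the error rate. Our exponent $c$ is very small, and we have not computed it, since Lemma \ref{univariateLem} comes from a general semialgebraic argument. It would be interesting to reach error $\tilde O(\eps)$, as \cite{lm2} does for well-conditioned Gaussian mixtures. Lemma \ref{isolationLem} may help here, because its bound is linear in the moment error.

The third is to allow non-convex potentials, such as double-well models at high temperature. Annihilating operators exist for these as well. One would need substitutes for the anti-concentration, Poincar\'e and Bernstein inequalities, and a way to turn an approximate potential into a distribution that can be sampled.

\end{document}
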